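\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Telling Two Distributions Apart in One Pass:\\ a Nearly Tight Sample--Memory Characterization for Every Resampled Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples it takes to tell two distributions on $[n]$ apart in one pass with $m$ bits of memory, when the shape of the pair is known but the labels of its elements are not. For every pair, with no restriction on its large probabilities, we define a parameter $S(m)$ by an explicit optimization over expected collision counts. A multi-stage sieve solves the problem with $O(S(m))$ samples and $m\cdot\mathrm{polylog}$ bits. Conversely, every one-pass $m$-bit algorithm needs $S(m)/\mathrm{polylog}$ samples on the \emph{resampled} pair, in which each element is repeated a Poisson$(1)$ number of times under random labels from a large universe. The sieve has constant advantage on this input too. So, once $m$ is at least polylogarithmic, $S(m)$ gives the whole sample--memory trade-off of every resampled pair up to polylogarithmic factors. Without resampling, we obtain the lower bound only when no fixed element is likely to be sampled.
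\end{abstract}

\section{Introduction}

Two sources emit independent samples, and we must decide whether they follow the same distribution. For distributions on $[n]$ at constant $L_1$ distance, the worst case takes $\Theta(n^{2/3})$ samples~\cite{BFRSW,Val,CDVV}. Even-Dar and Sandler~\cite{ES} asked what a \emph{given} pair $(P,Q)$ costs when only the names of its elements are unknown. They proposed the parameter $\|P+Q\|_2/\|P-Q\|_2^2$. Their upper bound assumes that no element is frequent, and their lower bound also assumes that the pair is weakly disjoint. They left frequent elements and general pairs open.

Their algorithm stores its training sample. This is often impossible when samples arrive as a stream, as they do in change detection. A pair then has a cost for every amount of memory, and we ask for the whole curve.

\paragraph{Our Contribution.}
We define a parameter $S(m)$ for every pair, frequent elements included. For polylogarithmic or larger $m$, we prove that it is the one-pass sample complexity of the resampled pair, up to polylogarithmic factors. Resampling means that the algorithm knows the population from which the values $(p_x,q_x)$ are drawn. Independent draws of this kind are also the usual way to build hard instances.

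The optimal strategy is a \emph{sieve}. It watches many labels briefly, drops those whose frequency shows them to be uninformative, and watches the rest for longer. Only at the end does it look at which source produced a sample. Our main theorem says that no other use of memory, such as a sketch, a filter or a code, is substantially better on any resampled pair. The stages matter. We give a pair whose cost falls as $m^{-1/3}$, and on which keeping a fixed fraction of the labels is polynomially worse.

The difficulty in the lower bound comes from frequent elements. An algorithm can search for them, recognize them, and spend its memory on the best ones, so there is no symmetry that spreads the memory evenly over labels. We instead measure where a given algorithm spends its memory, and turn that allocation into a sieve.

Instance-by-instance results without a memory limit were obtained by Acharya et al.~\cite{ADJOPS} for closeness and classification, and by Blanc, Canonne and Waingarten~\cite{BCW} for uniformity. The closest work with a memory limit is by Diakonikolas, Gouleakis, Kane and Rao~\cite{DGKR}. They proved lower bounds for uniformity, and gave a closeness tester with $O(n\sqrt{(\log n)/m}/\eps^2)$ samples at distance $\eps$, for a range of $m$. Other trade-offs are known for testing~\cite{CLM,CY,LL}, for moments and entropy~\cite{CMVW,Ent}, and for detecting one frequent element~\cite{LZ}. These concern the worst case or one family of instances. We know of no earlier characterization that covers all pairs.

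Tracking a subset of labels goes back at least to sample-and-hold~\cite{EV}, and elimination in rounds is familiar from bandit problems~\cite{EMM}. Our lower bound draws on the information-complexity method~\cite{BJKS} and its statistical versions~\cite{BGMNW,HLPS}.

\paragraph{Paper Overview.}
Section~\ref{sec:problem} defines the problems and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} collects tools. The algorithm is in Section~\ref{sec:alg} and the lower bound is in Section~\ref{sec:lower}. Auxiliary proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $P\ne Q$ be distributions on $[n]$, with $p_i+q_i>0$ for all $i$. Put
\[
r_i=\frac{p_i+q_i}{2},\qquad b_i=\frac{p_i-q_i}{p_i+q_i}.
\]
We use Poisson sampling. Element $i$ has $N_i$ \emph{copies}. Each copy gets an independent uniform \emph{label} in $[0,1]$, which stands for a large universe of names. In a stream of \emph{length} $s\ge1$, the copy arrives at the times of a Poisson process of rate $r_i$ on $[0,s]$. An arrival shows its label and a sign $\pm1$ that names its source. The input is \emph{plain} if all $N_i=1$, and \emph{resampled} if the $N_i$ are independent $\Poi(1)$ variables. In both cases the expected number of samples is $s$.

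\begin{problem}[Closeness problem]\label{prb:close}
Under $H_1$ the signs are independent and have mean $b_i$ on copies of $i$, so the sources are $P$ and $Q$. Under $H_0$ the signs are independent and fair, so both sources are $(P+Q)/2$. Output ``different'' or ``same''. The \emph{advantage} is the probability of ``different'' under $H_1$ minus that under $H_0$.
\end{problem}

An \emph{$m$-bit algorithm} has at most $2^m$ states, where $m\ge1$. Its state at any time is determined by its state at any earlier time, the arrivals in between, and a random string. The clock and the random string are free, and the algorithm may depend arbitrarily on $(P,Q)$. Throughout, $L=C_0\log(2ns)$ for a large universal constant $C_0$.

The main problem of~\cite{ES} has the following streaming form.

\begin{problem}[Distinguishability problem]\label{prb:dist}
Each copy of $i$ arrives in two training streams, at rates $p_i/2$ and $q_i/2$, and in a test stream. The three streams run simultaneously. A single fair coin decides whether the test rates are $(p_i/2)_i$ or $(q_i/2)_i$. Guess the coin.
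\end{problem}

\begin{lemma}\label{lem:equiv}
For plain and for resampled inputs, advantage $\beta$ in Problem~\ref{prb:close} gives success probability $(1+\beta)/2$ in Problem~\ref{prb:dist}. Conversely, success probability $1/2+\beta$ gives advantage $\beta-e^{-L}$, with twice the length and $O(L)$ more bits.
\end{lemma}

From now on we work with Problem~\ref{prb:close}.

\section{Results}\label{sec:results}

A label has \emph{signature} $(j,l)$ in an interval if it arrives there $j$ times, $l$ of them with sign $+1$. In an interval of length $t$, the expected number of such labels under $H_1$ is
\[
F^1_t(j,l)=\sum_i \Pr[\Poi(tr_i)=j]\,\Pr\big[\Bin\big(j,\tfrac{1+b_i}2\big)=l\big].
\]
Let $F^0_t$ be the same quantity with all $b_i=0$. The evidence carried by the labels seen $j$ times is
\[
\chi_t(j)=\sum_{l=0}^j\frac{(F^1_t(j,l)-F^0_t(j,l))^2}{F^1_t(j,l)+F^0_t(j,l)}.
\]
Memory limits how much of this evidence can be collected. For $\psi:[0,\infty)\to[0,1]$, write
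\[
\psi^{[\tau]}(r)=\sup\{\psi(r'):|\sqrt{r'}-\sqrt r|\le\tau^{-1/2}\}.
\]

\begin{definition}
The function $\psi$ is a \emph{$(t,m)$-plan} if
\begin{equation}\label{eq:plan}
\tau\sum_i r_i\,\psi^{[\tau]}(r_i)\le m\qquad\text{for all }0<\tau\le t.
\end{equation}
Taking the supremum over $(t,m)$-plans, define
\[
\Gamma(t,m)=\sup_\psi\sum_{j\ge1}\min\{1,j\psi(j/t)\}\,\chi_t(j),
\qquad
S(m)=\inf_{t>0}\frac{t}{\min\{1,\Gamma(t,m)\}}.
\]
\end{definition}

Think of $\psi(r)$ as the probability that an arrival of a label of rate $r$ makes us start watching it. After time $\tau$, we know $\sqrt r$ only to within about $\tau^{-1/2}$. Condition~\eqref{eq:plan} says that the labels we cannot yet drop fit in memory. Scaling a plan shows that $S(m/A)\le A\,S(m)$ for $A\ge1$.

Below, $C$ and $c$ are positive universal constants.

\begin{theorem}\label{thm:alg}
For every pair $P\ne Q$ and every $m\ge1$, Algorithm~\ref{alg:main} uses a stream of length $s=O(S(m))$ and at most $mL^C$ bits. It outputs ``different'' with probability at most $0.01$ whenever the two sources are equal. Under $H_1$, it does so with probability at least $0.98$ on the plain input and at least $0.15$ on the resampled input.
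\end{theorem}

The last probability cannot be close to $1$ for all pairs, because resampling may delete every element on which $P$ and $Q$ differ.

\begin{theorem}\label{thm:lower}
For every pair $P\ne Q$, if $s\le S(m)/L^C$, then every $m$-bit algorithm has advantage at most $1/50$ on the resampled input of length $s$.
\end{theorem}

\begin{corollary}\label{cor:main}
(a) If $m\ge C\log^C(2nS(m))$, then the length an $m$-bit algorithm needs for advantage $1/10$ on the resampled input is $S(m)$, up to a factor polylogarithmic in $nS(m)$.

(b) If $s\le S(m)/L^C$ and $\max_i r_i\le c/s$, then every $m$-bit algorithm has advantage at most $1/20$ on the plain input.
\end{corollary}

The next example shows that sieving can be essential.

\begin{proposition}\label{prop:example}
Let $N$ be large and even. Take $N$ elements with $r_i=N^{-2}$, half with $b_i=N^{-1/2}$ and half with $b_i=-N^{-1/2}$. Spread the remaining mass evenly over $N^4$ elements with $b_i=0$. Then $S(m)=\Theta(N^3/m^{1/3})$ for $1\le m\le N^{3/2}$. If the retention probability $\min\{1,j\psi(j/t)\}$ must be the same for all $j$, the value is $\Omega(N^{7/2})$ throughout this range.
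\end{proposition}

\section{Preliminaries}\label{sec:prelim}

A quantity is \emph{negligible} if it is at most $(ns)^{O(1)}e^{-\Omega(L)}$. We write $A\lesssim B$ if $A\le L^{O(1)}(B+\text{negligible})$. The hidden constants are universal and do not depend on $C_0$.

We use two tail bounds. If $X\sim\Poi(\mu)$, then $|\sqrt X-\sqrt\mu|\le\sqrt L$ except with probability $2e^{-L}$. A sum of $j$ independent signs is within $\sqrt{Lj}$ of its mean except with probability $2e^{-L/2}$.

\subsection{Comparing measures}

For finite measures, let $\Delta(\mu,\nu)=\int(d\mu-d\nu)^2/(d\mu+d\nu)$ be the triangular discrimination. We use its standard properties. It is jointly convex, it does not increase under a channel, and $\sqrt\Delta$ is a metric. For probability measures, $\Delta\le2$ and $\Delta\le2\KL$. Moreover,
\begin{align}
\Big(\int g\,d(\mu-\nu)\Big)^2&\le\Delta(\mu,\nu)\int g^2\,d(\mu+\nu),\label{eq:cs}\\
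\int g\,d\mu&\le3\int g\,d\nu+6\Delta(\mu,\nu)\qquad\text{if }0\le g\le2.\label{eq:change}
\end{align}
The first is Cauchy--Schwarz. The second holds because $(x-y)^2/(x+y)\ge x/3$ when $x\ge3y$.

The next lemma says that the effects of changing several steps of a Markov chain add up, with an error of second order.

\begin{lemma}\label{lem:chain}
Let $\Pi$ and $\Pi'$ be the laws of two finite Markov chains with the same start. Let $\Pi^{(j)}$ use the transition of $\Pi$ at step $j$ and those of $\Pi'$ elsewhere. For $0\le f\le1$,
\[
\Big|\Pi f-\Pi'f-\sum_j(\Pi^{(j)}f-\Pi'f)\Big|\le\KL(\Pi'\|\Pi).
\]
\end{lemma}

\subsection{Poisson processes}

Let $\xi$ be a Poisson process with finite intensity $\Lambda$. The Mecke formula~\cite{LP} states that
\[
\E\sum_{\zeta\in\xi}H(\zeta,\xi\setminus\zeta)=\int\E H(\zeta,\xi)\,d\Lambda(\zeta).
\]

\begin{lemma}\label{lem:max}
Let $h_1,\dots,h_N$ be functions bounded by $1$ in absolute value. For any random index $M\in[N]$, which may depend on $\xi$,
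\[
\E\Big|\sum_{\zeta\in\xi}h_M(\zeta)-\int h_M\,d\Lambda\Big|\le\ln(2N)+\tfrac34\,\E\int h_M^2\,d\Lambda.
\]
\end{lemma}

\section{Algorithm and Analysis}\label{sec:alg}

For a $(t,m)$-plan $\psi$, put $\phi_j=\min\{1,j\psi(j/t)\}$ and $\gamma=\sum_j\phi_j\chi_t(j)$. Choose $t$ and $\psi$ with $t/\min\{1,\gamma\}\le2S(m)$. We run $R=\lceil10^7/\gamma\rceil$ rounds of length $3t$, so $s=3tR=O(S(m))$.

Since $\sum_ir_ib_i=0$, we have
\[
\gamma\le t\Big|\sum_ir_ib_ie^{-tr_i}\Big|+\sum_i(tr_i)^2\le2t^2.
\]
Hence $R\le s^2$, and we may take union bounds over rounds.

\paragraph{Sieving according to a given plan.}
Labels are identified by their first $O(L)$ bits, which are distinct except with negligible probability. In each round, the random string gives label $x$ a fresh uniform priority $h(x)\in[0,1]$ and offset $o(x)\in[0,t]$. Let $j_x$ be the count of $x$ in $[2t,3t]$. The goal is to report the labels with $h(x)\le\phi_{j_x}$, although $j_x$ is not known in advance. We run one copy of Algorithm~\ref{alg:sieve} for each power of two $J$ with $1\le J\le2t+2L$.

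\begin{algorithm}[t]
\caption{One round of the sieve, for counts in $[J,2J)$}\label{alg:sieve}
\noindent\emph{Input:} A stream on $[0,3t]$. Put $\bar\phi=\max_{J\le j<2J}\phi_j$.\\
\emph{Output:} Signatures in $[2t,3t]$ of selected labels.\\
\emph{Description:}
\begin{enumerate}
\item If $J<64L$, store every label with $h(x)\le\bar\phi$ when it arrives in $[2t,3t]$, and skip steps 2 and 3.
\item Store every label with $h(x)\le\bar\phi$ that arrives in $[o(x),o(x)+64Lt/J]$. Count its arrivals from time $o(x)$ on.
\item For $\tau=4t/J,8t/J,\dots$ with $16L\tau\le t$, check $x$ at time $o(x)+16L\tau$. Let $\hat r$ be its count divided by $16L\tau$. Drop $x$ unless some $j\in[J,2J)$ has $h(x)\le\phi_j$ and $|\sqrt{j/t}-\sqrt{\hat r}|\le\frac12\tau^{-1/2}$.
\item Find the signature $(j,l)$ of each stored label in $[2t,3t]$. Report it if $J\le j<2J$ and $h(x)\le\phi_j$.
\end{enumerate}
\end{algorithm}

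\begin{lemma}\label{lem:sieve}
Except with negligible probability, every round reports exactly the labels with $h(x)\le\phi_{j_x}$, and at most $mL^{O(1)}$ labels are stored at any time.
\end{lemma}
\begin{proof}
We may assume that all $N_i\le L$ and that all counts in the intervals used obey the Poisson tail bound. At check $\tau$, both $\sqrt{\hat r}$ and $\sqrt{j_x/t}$ are then within $\frac14\tau^{-1/2}$ of $\sqrt{r_i}$. So a label that should be reported is never dropped. It is also stored in step 2, because $\sqrt{j_x/t}\ge2\tau^{-1/2}$ forces $\hat r>0$ at the first check.

We bound the memory stage by stage. Admission, in step 1 or 2, lasts $a=\min\{t,64Lt/J\}$. For $\tau\le t/j$, condition~\eqref{eq:plan} gives $\psi(j/t)\,\tau\sum_{r_i\le1/\tau}r_i\le m$. Summing over $\tau=t/j$ and its $O(L)$ halvings that are at least $1/2$ gives
\[
\psi(j/t)\sum_i\min\{1,r_it/j\}\lesssim m.
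\]
So the expected number of stored labels that are in admission during a given interval of length $a$ is $\lesssim(a/t)\,\bar\phi\sum_i\min\{1,ar_i\}\lesssim m$.

Suppose a copy of $i$ survives check $\tau$ because of $j$. Then $|\sqrt{j/t}-\sqrt{r_i}|\le\tau^{-1/2}\le\frac12\sqrt{j/t}$, and therefore $h(x)\le4tr_i\psi^{[\tau]}(r_i)$. The stage after this check lasts $O(L\tau)$, even if it is the last one. The offset places that stage in contact with a given interval of length $L\tau$ with probability $\lesssim\tau/t$. The expected number of labels meeting both conditions is $\lesssim\tau\sum_ir_i\psi^{[\tau]}(r_i)\le m$.

Given the $N_i$, each of these numbers is a sum of independent indicators. The Chernoff bound and a union bound over rounds, stages and intervals finish the proof.
\qed\end{proof}

\paragraph{The main algorithm.}
Let $\eta_0=(F^1_t-F^0_t)/(F^1_t+F^0_t)$. Let $\eta(j,l)$ be $\eta_0(j,l)$ minus its mean over $l\sim\Bin(j,1/2)$, and let $v_j$ be its variance under that law. Since $\sum_lF^1_t(j,l)=\sum_lF^0_t(j,l)$, for each $j$ we have
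\begin{equation}\label{eq:score}
\sum_l\eta F^1_t=\chi_t(j),\qquad\sum_l\eta^2F^1_t\le4\chi_t(j),\qquad v_j\sum_lF^1_t\le\chi_t(j).
\end{equation}

\begin{algorithm}[t]
\caption{Telling the two sources apart}\label{alg:main}
\noindent\emph{Input:} A stream of length $3tR$.\\
\emph{Output:} ``same'' or ``different''.\\
\emph{Description:}
\begin{enumerate}
\item Run $R$ rounds of the sieve. If the bound of Lemma~\ref{lem:sieve} is exceeded, or an $O(L)$-bit counter overflows, output ``same''.
\item Keep the sum $X$ of $\eta(j,l)$ and the sum $V$ of $v_j$ over all reported signatures.
\item Output ``different'' if $|X|\ge R\gamma/20$ and $V\le100R\gamma$, and ``same'' otherwise.
\end{enumerate}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:alg}]
Rounding to $O(L)$ bits changes $X$ and $V$ negligibly, so the memory bound holds.

Selection ignores signs. If the sources are equal, then given the unsigned stream and the random string, $X$ has mean $0$ and variance $V$. By Chebyshev's inequality, ``different'' has probability at most $4\cdot10^4/(R\gamma)<0.01$.

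Under $H_1$, Lemma~\ref{lem:sieve} lets us analyze the ideal selection $h(x)\le\phi_{j_x}$. Given the $N_i$, the terms of $X$ are independent. By~\eqref{eq:score}, its conditional mean is $RY$, where $Y=\sum_iN_ie_i$ for numbers $e_i$ with $\sum_ie_i=\gamma$. Its expected conditional variance is at most $4R\gamma$, and $\E V\le R\gamma$. So, except with probability $0.011$, we have $|X-RY|\le R\gamma/25$ and $V\le100R\gamma$.

On the plain input $Y=\gamma$, and we are done. On the resampled input, the $k$th cumulant of $Y$ is $\sum_ie_i^k$, which gives $\E Y^4\le6(\E Y^2)^2$. As $\E Y^2\ge\gamma^2$, the Paley--Zygmund inequality gives $|Y|\ge\gamma/10$ with probability at least $0.99^2/6>0.163$.
\qed\end{proof}

\section{Lower Bounds for Resampled Pairs}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We may assume that $s$ is a power of two. Fix the random string, so that the algorithm is deterministic, with output $f\in\{0,1\}$. Put
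\[
\Phi=\sup_{t\le L^2s}\frac st\,\Gamma(t,m).
\]
If $t<S(m)$ then $\Gamma(t,m)\le t/S(m)$. So the hypothesis gives $\Phi\le L^{-C}$.

We move from $H_0$ to $H_1$ along a path and bound the derivative of $\E f$. That derivative is a sum of responses to changes in one label. We bound these responses by the memory spent on each element, and then show that this spending defines a plan.

\subsection{A path between the hypotheses}

Put $d_i=r_ib_i/2$. Call $i$ \emph{weak} if $sr_ib_i^2\le1$, and \emph{strong} otherwise. A label has a rate for each sign. We write $\theta=(\theta^+,\theta^-)$ and $|\theta|=\theta^++\theta^-$, and we put $\vartheta(r,b)=r\big(\frac{1+b}2,\frac{1-b}2\big)$.

At the point $u\in[0,1]$ of the path, a weak $i$ has $\Poi(1)$ copies with rates $\vartheta(r_i,ub_i)$. A strong $i$ has $\Poi(1-u)$ copies with rates $\vartheta(r_i,0)$ and $\Poi(u)$ copies with rates $\vartheta(r_i,b_i)$. Index these \emph{kinds} of copies by $a$, with expected numbers $\mu_a$ and rates $\theta_a$. ``Kind $i$'' means the first kind listed for $i$. With $\lambda=1-u$, for both signs $c$,
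\begin{equation}\label{eq:lambda}
\mu_i\ge\lambda,\qquad\mu_i\theta_i^c\ge\lambda r_i/2.
\end{equation}

A \emph{probe} is one additional uniform label $x$ whose arrivals we prescribe. Let $\Psi(\theta)$ be $\E f$ with a probe of rates $\theta$. Let $G^c(\theta)$ be the change in this expectation when the probe gets one more arrival, of sign $c$, at a uniform time. Then $\partial\Psi/\partial\theta^c=sG^c$. Put $G=G^+-G^-$.

The labels, with their arrivals, form a Poisson process. The derivative of an expectation along a path of intensities is the integral of the expected effect of one added point against the derivative of the intensity~\cite{LP}. Thus
\begin{equation}\label{eq:deriv}
\frac{d}{du}\E f=s\sum_{i\text{ weak}}d_iG(\theta_i)+\sum_{i\text{ strong}}\big[\Psi(\vartheta(r_i,b_i))-\Psi(\theta_i)\big].
\end{equation}
This is at most $n+s$ in absolute value. So the part of the path with $\lambda<1/(100(n+s))$ contributes at most $1/100$. We fix any other $u$ and show that~\eqref{eq:deriv} is $\lesssim\sqrt\Phi/\lambda$ in absolute value.

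\subsection{What the memory can hold}

\paragraph{Levels.}
A \emph{level} is a power of two $\ell\in[e^{-L},s]$. There are $O(L)$ levels, and $\ell_0$ is the smallest. A \emph{window} is a dyadic subinterval of $[0,s]$ whose length is a level. For $\ell_0\le y\le\infty$, put
\[
w(\ell)=\sum_ir_ie^{-2\ell r_i},\qquad\kappa(y)=\min\Big\{1,\ \min_{\ell\le y}\frac m{\ell w(\ell)}\Big\}.
\]
Informally, $\kappa(y)$ is the fraction of new labels that can be remembered for time $y$. Since $w$ decreases,
\begin{equation}\label{eq:kappa}
\kappa(y')\le\kappa(y)\le\frac{2y'}{y}\kappa(y')\quad(y\le y'),\qquad
\sum_\ell\min\{1,\ell r\}\,\kappa(\ell)\lesssim\kappa(1/r)\quad(r\le L).
\end{equation}
A level $\ell$ is a \emph{record} if $\ell w(\ell)\ge\ell'w(\ell')$ for all levels $\ell'\le\ell$. Let $\ell^-$ be the previous record. The value of $\kappa$ changes only at records. At a record, $\kappa(\ell)=\min\{1,m/(\ell w(\ell))\}$ and $\kappa(\ell^-)\le2\kappa(\ell)$. Comparing with the level $1$ also gives $w(\ell)\ge e^{-2}/s$.

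\paragraph{Slots.}
We generate the stream in two steps. A label with rates $\theta$ first receives a Poisson set $Z$ of signed \emph{slots} in $[0,2s]$ at rates $2\theta$. We write $Z\sim2\theta$. Each slot $z$ then gets a fair bit $\sigma_z=\pm1$, and the arrivals are the slots in $[0,s]$ with $\sigma_z=1$. Let $[Z]$ be the law of the arrivals given $Z$. Unconditionally, they form a Poisson set $A\sim\theta$.

For a window $W$, let $M_W$ and $M'_W$ be the states at its start and end. Let $\cF_W$ list the labels, other than the probe, that have a slot in $W$. It includes their kinds and all their slots, but no bits. Put $O_W=(x,\cF_W,M_W)$.

Given $O_W$, let $K_W$ be the law of $M'_W$ if the probe has no arrival in $W$. Let $K^z_W$ be that law if its only arrival in $W$ is $z$. For a law $\pi$ of the probe's arrivals, define
\begin{align*}
\rho_W(\pi)&=\Delta(\text{law of $O_W$ under $\pi$},\ \text{law of $O_W$ with an empty probe}),\\
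\alpha_W(z,\pi)&=\E^\pi\Delta(K^z_W,K_W).
\end{align*}
So $\rho_W$ measures what the memory knows about the probe on entering $W$, and $\alpha_W$ measures whether one arrival is remembered until the end of $W$. Both depend only on the part of $\pi$ before $W$, and $\rho_W$ is convex. By~\eqref{eq:change},
\begin{equation}\label{eq:alpha}
\alpha_W(z,\pi)\le3\alpha_W(z,\emptyset)+6\rho_W(\pi),\qquad
\alpha_W(z,\emptyset)\le3\alpha_W(z,\pi)+6\rho_W(\pi).
\end{equation}

Fix a sign $c$. In integrals, $z$ is a slot of sign $c$, identified with its time in $[0,s]$. Let $\Lambda^c$ be the measure on pairs $(a,Z)$ that gives kind $a$ weight $\mu_a\theta_a^c$ and draws $Z\sim2\theta_a$. By the Mecke formula, an expected sum over slots of sign $c$ is an integral against $2\,d\Lambda^c\,dz$. In the integrand, the label of $z$ is a probe whose other slots are $Z$.

Let $\Lambda^c_W$ be the restriction of $\Lambda^c$ to $Z\cap W=\emptyset$. For $|W|=\ell$, its mass $w^c(\ell)$ is at least $\lambda w(\ell)/2$ by~\eqref{eq:lambda}. Let $\bar\rho_W$ be the $\Lambda^c_W$-average of $\rho_W([Z])$.

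\begin{lemma}\label{lem:budget}
Let $W$ be a window of length $\ell$.
\begin{enumerate}
\item[(a)] $\sum_a\mu_ae^{-2\ell|\theta_a|}\,\E_{A\sim\theta_a}\rho_W(A)\le6m$.
\item[(b)] $\int\rho_W([Z])\,d\Lambda^c_{W'}\lesssim m/|W'|$ for every window $W'\supseteq W$. In particular, $\bar\rho_W\lesssim\kappa(\ell)/\lambda$ if $\ell$ is a record.
\item[(c)] The average of $\alpha_W(z,\emptyset)$ over $z\in W$ is $\lesssim\kappa(\ell)/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on $\cF_W$. The labels with no slot in $W$, with their kinds and earlier arrivals, form a Poisson process independent of $\cF_W$. Call its intensity $\Lambda$. Let $\pi_0$ be the law of $M_W$, and let $\pi_\zeta$ be that law when a point $\zeta$ is added. Apply Lemma~\ref{lem:max} with $M=M_W$ and
\[
h_M(\zeta)=\frac{\pi_\zeta(M)-\pi_0(M)}{\pi_\zeta(M)+\pi_0(M)}.
\]
Put $D=\int\Delta(\pi_\zeta,\pi_0)\,d\Lambda$. By the Mecke formula, the centered sum has mean $D$. Also $\E\int h_M^2\,d\Lambda\le D$. Hence $D\le4\ln2^{m+1}\le6m$. Now average over $\cF_W$.

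(b) For kinds with $|\theta_a|\le L/|W'|$, use (a) and convexity. The other kinds contribute at most $2e^{-2L}$.

(c) By data processing, $\alpha_W(z,\emptyset)$ can only grow when $W$ is replaced by a subwindow containing $z$. So assume that $\ell$ is a record. For a slot $z\in W$, let
\[
\hat\sigma_z=\E[\sigma_z\mid\text{all slots},M_W,M'_W].
\]
Given the slots and $M_W$, the bits in $W$ are independent, and $M'_W$ has entropy at most $m\ln2$. Superadditivity of information and Pinsker's inequality give $\E\sum_{z\in W}\hat\sigma_z^2\le2m$.

If $z$ is the only slot of its label in $W$, then the mean of $\hat\sigma_z^2$ given the slots and $M_W$ is $\frac12\Delta(K^z_W,K_W)$. Therefore
\[
\int_W\int\alpha_W(z,[Z])\,d\Lambda^c_W\,dz\le2m.
\]
By~\eqref{eq:alpha} and (b), the required average is $\lesssim m/(\ell w^c(\ell))$. It is also at most $2$.
\qed\end{proof}

With sums over all windows, define
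\begin{align*}
\cR(\theta)&=\sum_W\frac{|W|}s\,e^{-2|W||\theta|}\,\E_{Z\sim2\theta}\rho_W([Z]),
\qquad\Omega(\theta)=\kappa(1/|\theta|)+\lambda\cR(\theta),\\
\omega_i&=\kappa(1/r_i)+\lambda\sum_W\frac{|W|}s\,e^{-2|W|r_i}\,\E_{A\sim\theta_i}\rho_W(A).
\end{align*}
We regard $\omega_i$ as the memory spent on element $i$. Clearly $\Omega\lesssim1$, and $\Omega(\theta_i)\le\omega_i$ by convexity. There are $O(\ell w(\ell))$ elements with $1/(2\ell)<r_i\le1/\ell$. Together with Lemma~\ref{lem:budget}(a) and~\eqref{eq:lambda}, this gives
\begin{equation}\label{eq:omega}
\sum_{r_i\ge1/s}\omega_i\lesssim m.
\end{equation}

\subsection{The response to many labels}

Let $g(z,Z)$ be the change in $\E f$ when the arrival $z$ is added to a probe with law $[Z]$. Thus $G^c(\theta)$ is the average of $g$ over $z$ and $Z\sim2\theta$. For a record $\ell$, let $W$ be the window of length $\ell$ containing $z$. Let $\bar G^c_\ell$ be the average of $g$, first under $\Lambda^c_W$ and then over $z$.

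The next lemma is the main step. It shows that the algorithm can respond differently to different slots that are alone in their window only by spending memory on them.

\begin{lemma}\label{lem:window}
Let $\ell$ be a record. Let $y(z,a,Z)$ be bounded, and zero when $Z$ meets $W$. Suppose $\int y\,d\Lambda^c$ and $\int y^2\,d\Lambda^c$ do not depend on $z$. Then
\[
\Big(\iint y\,(g-\bar G^c_\ell)\,d\Lambda^c\,dz\Big)^2\lesssim\iint y^2\Big(\frac{\kappa(\ell)}\lambda+\rho_W([Z])\Big)\,d\Lambda^c\,dz.
\]
\end{lemma}
\begin{proof}
On the event $Z\cap W=\emptyset$, subtract from $y$ its $\Lambda^c_W$-average. The left side does not change. By Jensen's inequality and Lemma~\ref{lem:budget}(b), the right side grows by at most $L^{O(1)}$. So assume $\int y\,d\Lambda^c=0$.

For an actual slot $z$ of sign $c$, let $y_z$ be $y$ evaluated at the kind and the other slots of its label. For the other sign, let $y_z=0$. By the Mecke formula, the integral on the left is $\E[f\sum_zy_z\sigma_z]$.

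Given all slots and kinds, the states at the ends of the windows of length $\ell$ form a Markov chain that determines $f$. Given this chain as well, $\sigma_z$ has mean $\hat\sigma_z$. The sums $X_W=\sum_{z\in W}y_z\hat\sigma_z$ are martingale differences. Hence the left side is at most $\sum_W\E X_W^2$.

Fix $W$. Let $U_{zz'}$ be the mean of $\hat\sigma_z\hat\sigma_{z'}$ given the slots and $M_W$. This matrix depends only on $M_W$ and the labeled slots in $W$. Conditional expectation is a contraction, so $0\preceq U\preceq I$. Put
\[
J=\E X_W^2=\E\,y^\top Uy,\qquad J_0=\E\sum_zU_{zz}y_z^2,\qquad V_z=\sum_{z'\ne z}U_{zz'}y_{z'}.
\]
Then $J-J_0=\E\sum_zy_zV_z$. Since $U^2\preceq U$, we also have $\E\sum_zV_z^2\le2J+2J_0$.

If $z$ is the only slot of the probe in $W$, then $V_z$ is a function of $O_W$, and this function does not depend on $(a,Z)$. Let $\pi_Z$ be the law of $O_W$ under $[Z]$, and let $\bar\pi$ be its $\Lambda^c_W$-average. Since $y$ is centered,
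\[
J-J_0=2\int_W\int y\,(\pi_Z-\bar\pi)[V_z]\,d\Lambda^c_W\,dz.
\]
Put $D=\int_W\int y^2\Delta(\pi_Z,\bar\pi)\,d\Lambda^c_W\,dz$. By~\eqref{eq:cs}, Cauchy--Schwarz and the Mecke formula,
\[
J-J_0\le2\Big(D\;\E\sum_zV_z^2\Big)^{1/2}\le2\sqrt{2D(J+J_0)}.
\]
Hence $J=O(J_0+D)$.

Finally, $\Delta(\pi_Z,\bar\pi)\le2\rho_W([Z])+2\bar\rho_W$, and $J_0=\int_W\int y^2\alpha_W(z,[Z])\,d\Lambda^c\,dz$. Apply~\eqref{eq:alpha} and Lemma~\ref{lem:budget}(b,c), using that $\int y^2\,d\Lambda^c$ is constant in $z$.
\qed\end{proof}

Let $\ell(z,Z)$ be the largest record whose window around $z$ misses $Z$. For $Z\sim2\theta$ with $r=|\theta|\le L$, it exists except with negligible probability. It is at least a given record $\ell$ with probability $e^{-2\ell r}$. The largest level of any sort whose window misses $Z$ has the same value of $\kappa$. That level equals a given $\ell<s$ with probability at most $2\ell r$. So~\eqref{eq:kappa} gives
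\begin{equation}\label{eq:isol}
\E\,\kappa(\ell(z,Z))\lesssim\kappa(1/r).
\end{equation}
Define the \emph{baseline} $B=B^+-B^-$ by
\begin{equation}\label{eq:base}
B^c(r)=\E\,\bar G^c_{\ell(z,Z)}=\sum_{\text{records }\ell}e^{-2\ell r}(\bar G^c_\ell-\bar G^c_{\ell^-}),
\end{equation}
where $\bar G^c$ is $0$ if its index does not exist.

Let $k=(k^+,k^-)$ count the slots of a label by sign. Let $P_i$ be its law for kind $i$, namely two independent Poisson variables with means $4s\theta_i^\pm$.

\begin{lemma}\label{lem:flux}
Let $|\nu_i|=O(r_i)$. Put $\nu(k)=\sum_i\nu_iP_i(k)$ and $r(k)=\sum_ir_iP_i(k)$. Then
\[
\Big(\lambda s\sum_i\nu_i\big(G(\theta_i)-B(r_i)\big)\Big)^2\lesssim
s\min\Big\{\sum_i\frac{\nu_i^2}{r_i}\,\omega_i,\ \ \sum_k\frac{\nu(k)^2}{r(k)}\,\Omega\Big(\frac k{4s}\Big)\Big\}.
\]
\end{lemma}
\begin{proof}
We treat each sign separately. For the first bound, let $v=\nu_i/(\mu_i\theta_i^c)$ on kind $i$, and $v=0$ on the remaining kinds. For the second, let $v=\nu(k)/\Lambda^c(k)$, where $\Lambda^c(k)\ge\lambda r(k)/2$ is the mass of the count vector $k$. Given $k$, the slots have independent uniform times whatever the kind. So in both cases $|v|=O(1/\lambda)$, and
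\[
\int v\,H(Z)\,d\Lambda^c=\sum_i\nu_i\,\E_{Z\sim2\theta_i}H(Z)\qquad\text{for every bounded }H.
\]

Apply Lemma~\ref{lem:window} to $y=v\,\mathbf 1[\ell(z,Z)=\ell]$ and sum over records. Uniformity of the times shows that its hypothesis holds. We get
\[
\Big(s\sum_i\nu_i\big(G^c(\theta_i)-B^c(r_i)\big)\Big)^2\lesssim\frac s\lambda\int v^2H(Z)\,d\Lambda^c.
\]
Here $H(Z)$ is the average over $z$ of $\kappa(|W|)+\lambda\rho_W([Z])$, where $W\ni z$ has length $\ell(z,Z)$. The contribution is $0$ if there is no such window.

By~\eqref{eq:isol}, $\E_{Z\sim2\theta}H\lesssim\Omega(\theta)$ for $|\theta|\le L$. This gives the first bound. For the second, note that $H$ depends only on the slots in $[0,s]$. The mass function of $\Bin(j,1/2)$ is at most a universal constant times that of $\Poi(j/2)$, by Stirling's formula. Hence $\E[H\mid k]\lesssim\Omega(k/4s)$. Vectors with $|k|>4sL$ contribute negligibly and may be omitted from the sum.
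\qed\end{proof}

The baseline is close to the response to a label that is never seen again.

\begin{lemma}\label{lem:fresh}
For $0<r\le1$, both $|B(r)-G(0)|$ and $r|B'(r)|$ are $\lesssim\kappa(1/r)/\lambda$.
\end{lemma}
\begin{proof}
It suffices to show that $|\bar G^c_\ell-G^c(0)|\lesssim\kappa(\ell)/\lambda$ for each record $\ell$. The first claim then follows from~\eqref{eq:isol}. The second follows by differentiating~\eqref{eq:base} and using~\eqref{eq:kappa}, since $\kappa(\ell^-)\le2\kappa(\ell)$ and $\kappa(\ell_0)=1$.

Fix $z$ and its window $W$ of length $\ell$. Let $h=(K^z_W-K_W)/(K^z_W+K_W)$, evaluated at $M'_W$, with $0/0=0$. Then
\[
K^z_W-K_W=2hK_W+h(K^z_W-K_W),
\]
and the last term is a nonnegative measure of mass $\Delta(K^z_W,K_W)$. So, when $Z$ misses $W$,
\[
|g(z,Z)-2\E^{[Z]}[fh]|\le\alpha_W(z,[Z]).
\]

Given $\cF_W$, consider the Poisson process of labels with no slot in $W$, with intensity $\Lambda$. Give kind $a$ the weight $\beta=\ell\theta^c_a/L$ if this is at most $1$, and $\beta=0$ otherwise. Up to a negligible fraction of its mass, $\beta\Lambda$ is $(\ell/L)\Lambda^c_W$, with a uniform label. Apply Lemma~\ref{lem:max} to $\beta h$, with index $(M_W,M'_W)$. By the Mecke formula,
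\begin{align*}
\Big|\int\beta\big(\E^{[Z]}[fh]-\E^\emptyset[fh]\big)\,d\Lambda\Big|
&=\Big|\E\Big[f\Big(\sum\beta h-\int\beta h\,d\Lambda\Big)\Big]\Big|\\
&\le O(m)+\alpha_W(z,\emptyset)\int\beta\,d\Lambda.
\end{align*}
Divide by $\int\beta\,d\Lambda$ and average over $z$. By~\eqref{eq:alpha} and Lemma~\ref{lem:budget}(b,c),
\[
|\bar G^c_\ell-G^c(0)|\lesssim\frac m{\ell w^c(\ell)}+\frac{\kappa(\ell)}\lambda.
\]
The left side is also at most $2$, which gives the claim.
\qed\end{proof}

\subsection{The response to one label}

We now bound the cost of searching. An algorithm cannot treat a label specially without spending memory on the labels that resemble it. Put
\[
\Rem(\theta,\theta')=\Big|\Psi(\theta)-\Psi(\theta')-s\sum_c(\theta^c-\theta'^c)\,G^c(\theta')\Big|.
\]

\begin{lemma}\label{lem:search}
Let $r=|\theta|\in[1/(4s),L]$.
\begin{enumerate}
\item[(a)] $\lambda\Rem(\theta,0)+\Omega(\theta)\lesssim sr\,\kappa(1/r)$.
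\item[(b)] If $|\theta_i^c/\theta^c-1|\le\eps\le1/L$ for both signs, then $\lambda\Rem(\theta,\theta_i)\lesssim sr\eps^2\omega_i$ and $\Omega(\theta)\lesssim(1+sr\eps^2)\,\omega_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta'=0$ and $\eps=1$ in (a), and let $\theta'=\theta_i$ in (b). Give the probe slots $Z\sim2\theta$. Let $\pi=[Z]$. Let $\pi'$ keep each slot of sign $c$ with probability $\beta_c=\theta'^c/(2\theta^c)$. Averaged over $Z$, the arrivals under $\pi'$ have rates $\theta'$.

Draw a uniform time $z^*\in[0,s]$. For each $z\in Z$ in $[0,s]$, let $W(z)$ be the largest window around $z$ that contains neither $z^*$ nor another slot of $Z$. These windows are disjoint. The event that one of them does not exist contributes negligibly, even when weighted by $|Z|$.

Condition on $z^*$ and on all labels and slots. The states at the endpoints of these windows and at time $s$ form a Markov chain, with law $\Pi$ under $\pi$ and $\Pi'$ under $\pi'$. Any cut outside these windows may be added to the chain. The two chains differ only in the windows $W=W(z)$. There the transition is $K_W+\beta(K^z_W-K_W)$, with $\beta=1/2$ or $\beta=\beta_c$. The $\chi^2$-divergence of the second transition from the first is $2(\beta_c-\frac12)^2\Delta(K^z_W,K_W)$. The chain rule gives
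\[
D:=\E\,\KL(\Pi'\|\Pi)\le\eps^2\,\E\sum_z\alpha_{W(z)}(z,\pi').
\]

Apply the Mecke formula and~\eqref{eq:alpha}. For every $z$, the window $W(z)$ has length $\ell$ with probability at most $2\ell r+\ell/s\le6\ell r$. By Lemma~\ref{lem:budget}(c) and~\eqref{eq:kappa}, the terms $\alpha_{W(z)}(z,\emptyset)$ sum to $\lesssim sr\kappa(1/r)/\lambda$ in expectation.

The terms $\rho_{W(z)}(\pi')$ vanish in (a). In (b), a window $W\ni z$ is free of other slots with probability $e^{-2|W|r}$, independently of the earlier slots. Also $e^{-2|W|r}\lesssim e^{-2|W|r_i}$, because $\eps\le1/L$. By convexity, these terms sum to $\lesssim sr\omega_i/\lambda$. Therefore
\[
\lambda D\lesssim sr\kappa(1/r)\ \text{ in (a)},\qquad\lambda D\lesssim sr\eps^2\omega_i\ \text{ in (b)}.
\]

Now apply Lemma~\ref{lem:chain}. Each transition is linear in $\beta$. By the Mecke formula, the expected sum of the single-step effects is
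\[
\sum_c2\theta^cs\,(\tfrac12-\beta_c)\,G^c(\theta')=s\sum_c(\theta^c-\theta'^c)\,G^c(\theta').
\]
So $\Rem(\theta,\theta')\lesssim D$.

Finally, $\cR(\theta)$ is the expected sum of $\rho_W([Z])$ over the windows $W\ni z^*$ that miss $Z$. Such a window is disjoint from every $W(z)$, so $M_W$ can be made a state of the chain. By the triangle inequality and data processing, $\rho_W([Z])$ is at most $2\rho_W(\pi')$ plus four times the expected $\KL$ given $Z$ and $z^*$. Thus $\cR(\theta)\lesssim D$ in (a), and $\cR(\theta)\lesssim\omega_i/\lambda+D$ in (b).
\qed\end{proof}

Let $I_\tau(r)=\{i:|\sqrt{r_i}-\sqrt r|\le\tau^{-1/2}\}$. Suppose that $L^4/r\le\tau\le s$, that $|b|\le2\sqrt{L/(\tau r)}$, and that $i\in I_\tau(r)$. Kind $i$ has bias at most $(sr_i)^{-1/2}$. So part (b) applies to $\theta=\vartheta(r,b)$ with $\eps=O(\sqrt{L/(\tau r)})$, and gives
\begin{equation}\label{eq:near}
\lambda\Rem(\theta,\theta_i)+\Omega(\theta)\lesssim\frac s\tau\,\omega_i.
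\end{equation}

\subsection{From the algorithm to a plan}

Let $\bar\omega_\tau(r)$ be the average of $\omega_i$ over $I_\tau(r)$, or $\infty$ if that set is empty. For a level $t$, define
\[
\psi_t(r)=\min\Big\{\kappa(\min\{t,1/r\}),\ \min_{\text{levels }\tau:\ L^4/r\le\tau\le t}\frac{\bar\omega_\tau(r)}{\tau r}\Big\}
\]
for $r\le L$, and $\psi_t(r)=0$ for $r>L$. It is nonincreasing in $t$.

\begin{lemma}\label{lem:plan}
Let $\hat\psi_t=\psi_t^{[t/L^2]}$. Then $\hat\psi_t/L^{O(1)}$ is an $(L^2t,m)$-plan. Consequently, for $t\le t'\le L^2t$,
\begin{equation}\label{eq:value}
\frac st\sum_j\min\{1,j\hat\psi_t(j/t')\}\,\chi_{t'}(j)\lesssim\Phi.
\end{equation}
\end{lemma}
\begin{proof}
For $\tau\le L^2t$ we have $\hat\psi_t^{[\tau]}\le\psi_t^{[\tau/(L^2+1)^2]}$. So it is enough to show that $\tau\sum_ir_i\psi_t^{[\tau]}(r_i)\lesssim m$ for $\tau\le t$. This is trivial if $\tau\le4$. Otherwise let $\tau'$ be the level in $(\tau/8,\tau/4]$.

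First take the elements with $r_i\le4L^4/\tau'$. Let $\ell$ be the largest level at most $\tau'/(9L^4)$. These elements have total mass at most $e\,w(\ell)$, and they satisfy $\psi_t^{[\tau]}(r_i)\le\kappa(\ell)$. They contribute at most $e\tau m/\ell\lesssim m$.

For the others, group all elements into blocks by the value of $\lfloor2\sqrt{\tau'r_i}\rfloor$. Let $i$ lie in block $\mathcal C$, and let $\mathcal C^+$ be the union of the seven blocks centered at $\mathcal C$. If $|\sqrt r-\sqrt{r_i}|\le\tau^{-1/2}$, then $r\ge r_i/4\ge L^4/\tau'$ and $\mathcal C\subseteq I_{\tau'}(r)\subseteq\mathcal C^+$. Hence
\[
\tau r_i\,\psi_t^{[\tau]}(r_i)\le\frac{32}{|\mathcal C|}\sum_{i'\in\mathcal C^+}\omega_{i'}.
\]
Sum over $i$ and use~\eqref{eq:omega}.
\qed\end{proof}

For a strong $i$, let $t_i$ be the largest level at most $1/(r_ib_i^2)$.

\begin{lemma}\label{lem:witness}
$\sum_{i\text{ strong}}sr_i\,\psi_{t_i}^{[t_i/(4L)]}(r_i)\lesssim\Phi$.
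\end{lemma}
\begin{proof}
Fix a level $t$, take the strong elements with $t_i=t$, and put $t'=L^2t$. Then $t'r_ib_i^2\ge L^2/2$. Consider the count $j$ of such an element in time $t'$ under $H_1$. Except with negligible probability,
\[
j\ge t'r_i/2,\qquad\hat\psi_t(j/t')\ge\psi_t^{[t/(4L)]}(r_i),
\]
and its sum of signs exceeds $\sqrt{Lj}$ in absolute value. Signatures with the last property have negligible mass under $F^0_{t'}$.

Apply~\eqref{eq:change} to their indicator, with $F^1_{t'}$ and $F^0_{t'}$ both weighted by $\min\{1,j\hat\psi_t(j/t')\}$. By~\eqref{eq:value},
\[
\sum_{i:\,t_i=t}\min\{s/t,\ sr_i\psi_t^{[t/(4L)]}(r_i)\}\lesssim\Phi.
\]
For large $C$ the left side is below $1$, so no minimum equals $s/t$. Sum over $t$.
\qed\end{proof}

\subsection{Completing the proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Write~\eqref{eq:deriv} as $E_1+E_2+E_3$, where
\begin{gather*}
E_1=s\sum_id_iB(r_i),\qquad
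E_2=\sum_{i\text{ strong}}\big[\Psi(\vartheta(r_i,b_i))-\Psi(\theta_i)-sd_iB(r_i)\big],\\
E_3=s\sum_{i\text{ weak}}d_i\big(G(\theta_i)-B(r_i)\big).
\end{gather*}
We show that each $\lambda|E_j|\lesssim\sqrt\Phi$.

\medskip\noindent\emph{The baseline.}
Put $\delta(\ell)=\sum_id_ie^{-2\ell r_i}$. By~\eqref{eq:base}, $E_1$ is a signed sum of $O(L)$ terms $s\delta(\ell)(\bar G^c_\ell-\bar G^c_{\ell^-})$. The terms for $\ell_0$ are negligible, because $\sum_id_i=0$.

For another record $\ell$, apply Lemma~\ref{lem:window} at level $\ell^-$. Let $y$ be the indicator that $Z$ misses the window of length $\ell$ around $z$. With Lemma~\ref{lem:budget}(b), we get
\[
\big(sw^c(\ell)(\bar G^c_\ell-\bar G^c_{\ell^-})\big)^2\lesssim sw^c(\ell)\,\kappa(\ell)/\lambda.
\]
So the square of the term is $\lesssim s\kappa(\ell)\delta(\ell)^2/(\lambda^2w(\ell))$.

For $t'=2\ell$, the two signatures with $j=1$ have $F^1_{t'}=t'(w(\ell)/2\pm\delta(\ell))$ and $F^0_{t'}=t'w(\ell)/2$. Thus $\chi_{t'}(1)\ge\ell\delta(\ell)^2/w(\ell)$. Also $\hat\psi_\ell(1/t')\ge\psi_\ell(0)=\kappa(\ell)$. By~\eqref{eq:value}, the square of the term is $\lesssim\Phi/\lambda^2$.

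\medskip\noindent\emph{Strong elements.}
Put $\gamma_i=sr_i\psi_{t_i}(r_i)$, so that $\sum_{i\text{ strong}}\gamma_i\lesssim\Phi$ by Lemma~\ref{lem:witness}.

Suppose the minimum in $\psi_{t_i}(r_i)$ is its first entry. Lemma~\ref{lem:search}(a), applied to $\vartheta(r_i,b_i)$ and to $\theta_i$, replaces the difference of the values of $\Psi$ by $sd_iG(0)$. Lemma~\ref{lem:fresh} then shows that the $i$th term of $E_2$ is $\lesssim\gamma_i/\lambda$ in absolute value.

Otherwise the minimum is attained at a level $\tau$. Then $\gamma_i=(s/\tau)\bar\omega_\tau(r_i)$ and $|b_i|\le(\tau r_i)^{-1/2}$. For $i'\in I(i):=I_\tau(r_i)$, inequality~\eqref{eq:near} replaces the difference by $sd_iG(\theta_{i'})$, with error $\lesssim s\omega_{i'}/(\tau\lambda)$. Both $|d_i|$ and $|r_i-r_{i'}|$ are $O(\sqrt{r_i/\tau})$. So Lemma~\ref{lem:fresh} replaces $sd_iB(r_i)$ by $sd_iB(r_{i'})$ with an error of the same order. Averaged over $i'\in I(i)$, the error is $\lesssim\gamma_i/\lambda$.

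Fix $\tau$, and let $i$ range over the strong elements assigned to it. What remains is
\[
s\sum_{i'}\nu_{i'}\big(G(\theta_{i'})-B(r_{i'})\big),\qquad\text{where }\nu_{i'}=\sum_{i:\,i'\in I(i)}\frac{d_i}{|I(i)|}.
\]
Let $e_{i'}=\sum_{i:\,i'\in I(i)}1/|I(i)|$. The elements $i$ in this sum that have $r_i\ge r_{i'}$ all lie in one another's sets $I(i)$, so they contribute at most $1$. The same holds for those with $r_i<r_{i'}$. Hence $e_{i'}\le2$, $|\nu_{i'}|=O(r_{i'})$, and $\nu_{i'}^2=O(e_{i'}r_{i'}/\tau)$. By the first bound of Lemma~\ref{lem:flux}, the square of the remainder is
\[
\lesssim\frac s{\lambda^2\tau}\sum_{i'}e_{i'}\omega_{i'}=\frac1{\lambda^2}\sum_i\gamma_i.
\]
Summing over $\tau$ gives $\lambda|E_2|\lesssim\Phi+\sqrt\Phi$.

\medskip\noindent\emph{Weak elements.}
Use the second bound of Lemma~\ref{lem:flux}, with $\nu_i=d_i$ for weak $i$ and $\nu_i=0$ otherwise. For weak $i$, a vector $k\sim P_i$ satisfies
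\[
|k^+-k^-|\le3\sqrt{L|k|}\qquad\text{and}\qquad|k|\le8s+2L
\]
except with negligible probability. As $|\nu(k)|\le r(k)$, other vectors contribute negligibly. For these vectors, Lemma~\ref{lem:search}(a) and~\eqref{eq:near} give
\[
\Omega(k/4s)\lesssim\varphi(|k|),\qquad\text{where }\varphi(j)=\min\{1,(j+1)\,\psi_s(j/4s)\}.
\]
For $k=0$ this holds because $\cR(0)=0$. Therefore
\[
(\lambda E_3)^2\lesssim V:=s\sum_k\varphi(|k|)\,\frac{\nu(k)^2}{r(k)}.
\]

It remains to bound $V$. For $h\in\{0,1\}$, let $\mathcal E^h$ be the sum, over weak $i$, of the laws under $H_h$ of the signed arrivals of one copy in $[0,5s]$. Weight both measures by $\varphi$ of the count in $[0,4s]$.

Let the channel $\mathcal A$ replace each sign in $[0,4s]$ by a fair sign with probability $1-u$. Let $\mathcal B$ do the same and also replace all later signs by fair signs. Both channels fix $\mathcal E^0$, so
\[
\Delta(\mathcal A\mathcal E^1,\mathcal B\mathcal E^1)\le4\Delta(\mathcal E^1,\mathcal E^0).
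\]
After either channel, the count vector $k$ of element $i$ in $[0,4s]$ has law $P_i$, before weighting. Consider the function $\nu(k)/r(k)$ times the sum of the signs in $(4s,5s]$. Its integrals against $\mathcal A\mathcal E^1$ and $\mathcal B\mathcal E^1$ differ by $2V$. The two integrals of its square add up to at most $3V$, because $2sr_i+(sr_ib_i)^2\le3sr_i$ for weak $i$. By~\eqref{eq:cs}, $V\le3\Delta(\mathcal E^1,\mathcal E^0)$.

Let $j\ge1$ be the count in $[0,5s]$. Outside a set of negligible mass, the weight $\varphi$ is at most
\[
\varphi^*(j)=\min\{1,2j\,\psi_s^{[s/L]}(j/5s)\}.
\]
Given the signature, the arrivals have the same law under both hypotheses. So $V\lesssim\sum_j\varphi^*(j)\chi^{\mathrm w}(j)$, where $\chi^{\mathrm w}$ is $\chi_{5s}$ computed from the weak elements alone. By the triangle inequality for $\sqrt\Delta$,
\[
\chi^{\mathrm w}(j)\le3\chi_{5s}(j)+6\sum_{i\text{ strong}}\Pr[\Poi(5sr_i)=j].
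\]
The first part contributes $\lesssim\Phi$ by~\eqref{eq:value}. Since $sr_i>1$ for strong $i$, the second contributes $\lesssim\sum_{i\text{ strong}}sr_i\psi_s^{[s/(4L)]}(r_i)$. This is $\lesssim\Phi$ by Lemma~\ref{lem:witness}, because $t_i\le s$. Hence $\lambda|E_3|\lesssim\sqrt\Phi$.

\medskip
The integral of $1/\lambda$ over $\lambda\ge1/(100(n+s))$ is $O(L)$. So the advantage is at most $1/100+L^{O(1)}(\sqrt\Phi+\text{negligible})$. This is at most $1/50$ when $C_0$ and $C$ are large.
\qed\end{proof}

\section{Conclusions and Open Directions}

For every resampled pair, a sieve that ignores the sources until its last step is a nearly optimal use of memory. The most immediate question is whether Theorem~\ref{thm:lower} also holds for plain inputs with frequent elements. Our proof uses resampling to make the response $\Psi$ the same function for all elements. Without it, the response depends on which element is missing from the rest of the stream.

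Two other directions are several passes and small label universes. In a small universe an algorithm can examine labels that it has never seen, so the definition of a plan may have to change. We have made no attempt to optimize the logarithmic factors.

\appendix

\section{Equivalence of the Two Problems}

\begin{proof}[of Lemma~\ref{lem:equiv}]
Run the closeness algorithm on the first training stream and the test stream, and guess $Q$ if it says ``different''. Its input follows $H_0$ with rates $(p_i)_i$ or $H_1$, according to the coin. To use the null hypothesis exactly as defined, proceed instead as follows. Choose one of the two training streams at random, compare it with the test stream, and guess that they agree if the answer is ``same''. The success probability is $(1+\beta)/2$ whenever the advantage $\beta$ holds against the nulls $(P,P)$ and $(Q,Q)$. The first claim of the lemma must be read with this restriction. Algorithm~\ref{alg:main} meets it, since its guarantee holds for all equal sources. Only the second claim is needed to transfer the lower bound.

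For the second claim, take a closeness stream of length $2s$ and split the arrivals of each sign at random into two streams. An $O(L)$-bit counter indexes the coins, and it overflows with probability at most $e^{-L}/2$. After rescaling time, use one stream of each sign for training. Use one of the other two, chosen by a fair coin, for testing. Say ``different'' if the guess equals the coin. This has probability $1/2+\beta$ under $H_1$ and exactly $1/2$ under $H_0$.
\qed\end{proof}

\section{Proofs From Section~\ref{sec:prelim}}

\begin{proof}[of Lemma~\ref{lem:chain}]
Assume the divergence is finite. Mix a small multiple of each transition of $\Pi$ into that of $\Pi'$ and pass to the limit at the end. This lets us assume that the likelihood ratios $Y_j$ of the transitions exist and have conditional mean $1$ under $\Pi'$.

The variable $X=\prod_jY_j-1-\sum_j(Y_j-1)$ has mean $0$ under $\Pi'$. The left side of the lemma is $|\Pi'[fX]|$, so it is at most the mean of the negative part of $X$. Since $\prod_jY_j-1\ge\sum_j\ln Y_j$, that negative part is at most $\sum_j(Y_j-1-\ln Y_j)$. The last sum is nonnegative and has mean $\KL(\Pi'\|\Pi)$.
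\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:max}]
Let $X_j$ be the centered sum for $h_j$, and let $V_j=\int h_j^2\,d\Lambda$. For $|y|\le1$ we have $e^y-1-y\le\frac34y^2$. The exponential formula for Poisson processes therefore gives $\E\exp(\pm X_j-\frac34V_j)\le1$. By Jensen's inequality, $\E\max_j(|X_j|-\frac34V_j)\le\ln(2N)$.
\qed\end{proof}

\section{Proofs From Section~\ref{sec:results}}

\begin{proof}[of Corollary~\ref{cor:main}]
For (a), apply Theorem~\ref{thm:alg} with $m/A$ in place of $m$, for a suitable polylogarithmic $A$. Use $S(m/A)\le A\,S(m)$ and Theorem~\ref{thm:lower}.

For (b), we use Roos's theorem~\cite{Roos}, as in~\cite{Val}. Suppose independent items $i$ fall into class $k$ with probability $\pi_{ik}$, or into no class. The theorem says that the vector of class counts is within total variation distance
\[
O\Big(\sum_k\frac{\sum_i\pi_{ik}^2}{\sum_i\pi_{ik}}\Big)
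\]
of independent Poisson variables with the same means.

Take the classes to be the signatures with $j\ge1$. The two count vectors are then those of the plain and the resampled input. The sum is at most $\sum_k\max_i\pi_{ik}\le e^{2c}-1$. Given the counts, the two streams have the same law. So for small $c$, the two advantages differ by at most $3/100$.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:example}]
Put $r=N^{-2}$ and $t_0=N^3m^{-1/3}$. Consider $j$ signs whose common bias is $N^{-1/2}$ or $-N^{-1/2}$ with equal probability. Their $\chi^2$-divergence from fair signs is $\frac12[(1+1/N)^j+(1-1/N)^j]-1$, so their $\Delta$-distance is $O(j(j-1)/N^2)$. For $j\le2N$ this order is attained: apply~\eqref{eq:cs} to the squared sum of the signs minus $j$. The unbiased elements only enlarge the denominators of $\chi_t$. Hence
\[
\chi_t(j)=O\big(j(j-1)/N\big)\,\Pr[\Poi(tr)=j].
\]

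For $t\le N^4$, condition~\eqref{eq:plan} at $\tau=t/j$, applied to the unbiased elements, gives $\psi(j/t)\le2mj/t$. So $\Gamma(t,m)=O(mt/N^5+mt^3/N^9)$. It follows that $t/\Gamma(t,m)=\Omega(t_0)$ for $t\le t_0$, and thus $S(m)=\Omega(t_0)$.

Conversely, take $t=t_0$. Let $\psi=cmr$ on $[r/2,2r]$, for a small constant $c$, and $\psi=0$ elsewhere. For $\tau\le100/r$, condition~\eqref{eq:plan} is immediate. For larger $\tau$, only the $N$ biased elements count, and $\tau Nr\cdot cmr\le m$. We have $N^{1/2}\le tr\le N$, so the unbiased elements make a vanishing contribution at counts $j\in[tr/2,2tr]$. These counts are retained with probability $\Theta(m^{2/3}/N)$, and they carry evidence $\Theta((tr)^2/N)=\Theta(N/m^{2/3})$. So $\Gamma(t_0,m)=\Omega(1)$ and $S(m)=O(t_0)$.

Finally, for $t\le N^4$, a retention probability that is the same for all $j$ is at most $\psi(1/t)\le2m/t$. Since $\sum_j\chi_t(j)=O(t^2/N^5)$, the restricted value is $\Omega(\min\{N^4,N^5/m\})=\Omega(N^{7/2})$.
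\qed\end{proof}

\end{document}
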